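\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\logit}{\operatorname{logit}}

\title{\bf Dividing a population can avert\\ the oscillating tragedy of the commons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback-evolving games couple the consumption decisions of a population to the state of a resource. Under many incentive policies, a well-mixed population drives the resource through ever deeper cycles of depletion. We show that this oscillating tragedy can be averted without changing that population's incentives or rates. We consider communities that share one oscillating policy and interact only through the resource, along with a responsible population and possibly an irresponsible one. We assume that the responsible population's range of indifference levels strictly covers that of the communities. Outside borderline parameter values, we derive a closed-form necessary and sufficient condition for the resource to be sustained from all interior initial states with a given strict ranking of the communities. Consequently, an arbitrarily weak responsible population sustains the resource against an arbitrarily strong oscillating one, provided that the latter is divided finely enough, its communities start at distinct states, and irresponsible consumption is below the total restoration capacity. We find the sharp bound on the strength of a community, prove convergence for finer divisions, and show that division generically fails without a responsible population.
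\end{abstract}

\section{Introduction}

The users of a fishery or an aquifer rarely form one well-mixed group. They live in communities, and they learn mostly from their neighbors. Local organization is a recurring feature of long-lived commons \cite{ostrom}, which raises the question of whether it can protect a resource even when it leaves all incentives unchanged.

\emph{Feedback-evolving games} provide a setting for this question \cite{weitz,tilman}. Their best-known prediction is the \emph{oscillating tragedy of the commons}: restraint is rewarded when the resource is depleted, yet the resource overshoots in both directions and comes arbitrarily close to zero. Later work has studied how such oscillations respond to incentive control \cite{control,gong22}, mutation \cite{gong22}, resource fluctuations \cite{chen}, and spatial or network structure \cite{lin,betz26}. Models with two interacting groups appear in \cite{gong18,betz24}.

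Our starting point is the model of Paarporn and Nelson \cite{pn}, in which populations with their own policies are coupled only through a common resource. They ask how these policies jointly determine the fate of the resource. For one responsible and one irresponsible population, they find that the resource collapses once irresponsible consumption exceeds what the responsible population restores. Vahmian and Paarporn \cite{vp} extend this to many irresponsible populations that choose their rates strategically. In both works, every population but one has a dominant strategy, so the long-run dynamics are planar. Neither covers a neighbor that itself reacts to the resource.

In this paper, the neighbor follows an oscillating policy, and it may be divided into any number of communities. Informally, we ask:
\begin{center}
\emph{Can a weak responsible population protect the resource from a much stronger oscillating one?}
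\end{center}
Our first three contributions assume a covering condition on the responsible policy (Assumption \ref{a:cover}). They exclude borderline parameter values and ties between the initial states of communities.
\begin{itemize}
\item A closed-form necessary and sufficient condition for the resource to be sustained globally, for any number of communities of any strengths.
\item The sharp bound on community strength that guarantees this outcome for consumption up to the total restoration capacity. The bound does not depend on the total strength of the oscillating population.
\item Convergence to a fixed point for finer divisions.
\item Proofs that neither the responsible population nor the covering condition can be dropped.
\end{itemize}
The mechanism is polarization. Although the communities have identical incentives, all but at most one settle on full restraint or full consumption. A similar sorting appears in \cite{sorting}, where it comes from differences between the actors' thresholds. Our proofs use the classical tools of Volterra-type and average Lyapunov functions \cite{hs}, invariant measures \cite{schreiber}, and transition matrices for heteroclinic cycles \cite{km}. The new ingredient is a Lyapunov function that is discounted by the growing distances between communities.

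Section \ref{sec:model} gives background and the model. Section \ref{sec:main} states the main theorem. Section \ref{sec:divide} determines how finely a population must be divided, and Section \ref{sec:role} examines the role of the responsible policy. All longer proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Preliminary on feedback-evolving games}

Let $n\in[0,1]$ be the resource level, and let $x\in[0,1]$ be the fraction of low consumers in a population. Four payoff differences describe the game. When $n=0$, low consumption earns $\delta_{SP0}$ more than high consumption against a high consumer, and $\delta_{RT0}$ more against a low consumer. This pair is the population's \emph{policy}. When $n=1$, high consumption earns $\delta_{PS1}$ more than low consumption against a high consumer, and $\delta_{TR1}$ more against a low consumer. The advantage of low consumption is
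\[
g(x,n)=(1-n)\big[\delta_{SP0}(1-x)+\delta_{RT0}x\big]-n\big[\delta_{PS1}(1-x)+\delta_{TR1}x\big].
\]
With restoration rate $\theta>0$, degradation rate $\alpha>0$ and time scale $\epsilon>0$, the dynamics are
\begin{equation}\label{eq:one}
\dot x=x(1-x)g(x,n),\qquad \dot n=\epsilon n(1-n)\big(\theta x-\alpha(1-x)\big).
\end{equation}
As in \cite{pn}, every population satisfies the following two assumptions.

\begin{assumption}\label{a:pd}
High consumption is dominant when $n=1$: $\delta_{PS1},\delta_{TR1}>0$.
\end{assumption}
\begin{assumption}\label{a:mono}
$D(x):=-\partial g/\partial n>0$ for all $x\in[0,1]$.
\end{assumption}

We can then write $g(x,n)=D(x)(\nu(x)-n)$. Here $\nu(x):=g(x,0)/D(x)<1$ is the \emph{indifference level}, the resource level below which low consumption pays. Its end values are
\[
p:=\nu(0)=\frac{\delta_{SP0}}{\delta_{SP0}+\delta_{PS1}},\qquad
q:=\nu(1)=\frac{\delta_{RT0}}{\delta_{RT0}+\delta_{TR1}}.
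\]
The derivative $\nu'=(\delta_{RT0}\delta_{PS1}-\delta_{SP0}\delta_{TR1})/D^2$ has the sign of $q-p$.

\begin{theorem}[adapted from \cite{weitz}]
System \eqref{eq:one} behaves as follows.

\noindent 1) \emph{Responsible policy:} If $q<p$ and $\nu(\frac{\alpha}{\alpha+\theta})>0$, there is an asymptotically stable interior fixed point.

\noindent 2) \emph{Oscillating policy:} If $0<p<q$, the boundary of the square is an attracting heteroclinic cycle.

\noindent 3) \emph{Irresponsible policy:} If $p,q<0$, every interior trajectory tends to $(0,0)$.
\end{theorem}

We say that the resource is \emph{sustained} along a trajectory if $\liminf_{t\to\infty}n(t)>0$. A trajectory is an \emph{oscillating tragedy of the commons} (OTOC) if $\liminf n(t)=0$ and $\limsup n(t)=1$.

\subsection{Model: Communities with a common resource}

Consider populations $i=0,1,\dots,m+1$, with $m\ge1$, each with its own $g_i,D_i,\nu_i,p_i,q_i,\theta_i,\alpha_i$. We call $k_i:=\theta_i+\alpha_i$ the \emph{strength} of population $i$, and $A:=\sum_i\alpha_i$ the \emph{load}. The dynamics of \cite{pn}, written for $m+2$ populations, are
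\begin{equation}\label{eq:sys}
\dot x_i=x_i(1-x_i)g_i(x_i,n),\qquad
\dot n=\epsilon n(1-n)h,\qquad h:=\sum_i k_ix_i-A.
\end{equation}

\begin{assumption}\label{a:roles}
Population $0$ is responsible. Populations $1,\dots,m$, called \emph{communities}, have the same payoffs, and their policy is oscillating. Population $m+1$ is irresponsible, and may be absent.
\end{assumption}

Assumptions \ref{a:pd}--\ref{a:roles} hold throughout. From now on, $D,\nu,p,q$ refer to the communities. We write $K_j:=k_1+\dots+k_j$, $K_0:=0$ and $K:=K_m$. An undivided population is the case $m=1$. Dividing it preserves its payoffs and total rates, and changes only whom its members play against and imitate.

Population $0$ may not reach full restraint even when $n=0$. We therefore define
\[
\bar x:=\max\{x\in[0,1]:\nu_0(x)\ge0\},\qquad \bar k:=k_0\bar x,\qquad
\bar q:=\nu_0(\bar x)=\max\{q_0,0\},\qquad \bar\theta:=\bar k-\alpha_0>0.
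\]
If $q_0\ge0$, then $\bar k=k_0$ and $\bar\theta=\theta_0$. By \cite{pn}, $\bar\theta$ is the threshold of irresponsible consumption that population $0$ can withstand alone.

\begin{assumption}[Covering]\label{a:cover}
$q_0<p<q<p_0$.
\end{assumption}

The authority of population $0$ can always meet this condition by choosing $\delta^0_{RT0}=0$ and $\delta^0_{SP0}$ large. Our last assumption excludes finitely many values of the load.

\begin{assumption}[Nondegeneracy]\label{a:gen}
No set of communities, including the empty set, has total strength $A-k_0\nu_0^{-1}(p)$ or $A-k_0\nu_0^{-1}(q)$.
\end{assumption}

\section{Global analysis of the multi-population game}\label{sec:main}

The communities solve the same scalar equation driven by $n(t)$, so their ranking never changes. Communities that start at the same state act as one community with their combined strength. After merging and relabelling, it is thus enough to consider initial states in
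\[
\mc O:=\{(x_0,\dots,x_{m+1},n)\in(0,1)^{m+3}: x_1>x_2>\dots>x_m\}.
\]
With $s^+:=\max\{s,0\}$, define the \emph{leverage} of community $j$ and the \emph{tolerance} of the responsible policy by
\begin{equation}\label{eq:Phi}
\Phi_j:=\frac{(A-K_{j-1}-\bar k)^+\,(K_j-A)^+}{k_j\bar k},\qquad
\eta:=\frac{(p-\bar q)(p_0-q)}{(q-p)(p_0-\bar q)}.
\end{equation}
Assumption \ref{a:cover} makes $\eta$ positive.

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:cover} hold, and let $\epsilon>0$ be arbitrary.

\noindent 1) Suppose $A>K+\bar k$. Then $n(t)\to0$ from every interior initial state.

\noindent 2) Suppose $A<K+\bar k$.
\begin{enumerate}[label=(\alph*)]
\item If $\Phi_j<\eta$ for all $j$ and Assumption \ref{a:gen} holds, there is $\underline n>0$ such that every trajectory in $\mc O$ satisfies
\[
\underline n\le\liminf_{t\to\infty}n(t)\le\limsup_{t\to\infty}n(t)\le1-\underline n .
\]
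All communities but at most one converge to $x_i=0$ or $x_i=1$. If $\bar k\le A\le K$, every limit point of $\frac1T\int_0^Tn\,dt$ as $T\to\infty$ lies in $[p,q]$.
\item If $\Phi_j>\eta$ for some $j$, a nonempty open set of initial states in $\mc O$ leads to an OTOC.
\end{enumerate}
\end{theorem}

The inequality $A<K+\bar k$ says that irresponsible consumption is below the \emph{total restoration capacity}:
\begin{equation}\label{eq:cap}
\alpha_{m+1}<\bar\theta+\theta_1+\dots+\theta_m .
\end{equation}
To interpret $\Phi_j$, let the communities ranked above $j$ show full restraint and those below $j$ show none. The first factor in its numerator is positive if high consumption by community $j$ depletes the resource despite the best effort of population $0$. The second is positive if restraint by community $j$ restores the resource with no help from population $0$. At most one community has positive leverage, and it must be stronger than $\bar k$.

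The theorem already gives an exact answer for two populations. With $m=1$ and no irresponsible population, the condition $\Phi_1<\eta$ reads
\[
(\alpha_1-\bar\theta)^+(\theta_1-\alpha_0)^+<\eta\,(\alpha_0+\bar\theta)(\alpha_1+\theta_1).
\]
It fails when population $0$ is sufficiently weak. Hence a weak responsible population cannot guarantee the resource against an undivided oscillating population.

The intuition for item 2a is as follows. In a large oscillation, each cycle stretches the distance between two participating communities by a fixed factor, in logarithmic coordinates. An undamped oscillation grows by exactly the same factor. Any damping from population $0$ therefore makes the oscillation fall behind, until it involves at most one community. The leverage of that community then decides the outcome.

The proof is given in Appendices \ref{app:sustain} and \ref{app:cycle}.

\section{Results: division of the population}\label{sec:divide}

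We now ask how strong a community may be if the resource is to be sustained whatever the ranking and the load.

\begin{theorem}[Critical community strength]\label{thm:size}
Let Assumption \ref{a:cover} hold, and set $\kappa:=(\sqrt\eta+\sqrt{1+\eta})^2>1$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $k_j<\kappa\bar k$ for every community. Then for every load $A<K+\bar k$ satisfying Assumption \ref{a:gen}, the conclusions of Theorem \ref{thm:main}, item 2a, hold from every interior initial state with distinct $x_1,\dots,x_m$.
\item Suppose $k_j>\kappa\bar k$ for some community. Then for an open interval of loads in $(0,K+\bar k)$, a nonempty open set of initial states leads to an OTOC.
\end{enumerate}
\end{theorem}

\begin{proof}
The maximum of $\Phi_j$ over $A$ is $((k_j-\bar k)^+)^2/(4k_j\bar k)$. It is below $\eta$ if $k_j<\kappa\bar k$, and above $\eta$ if $k_j>\kappa\bar k$. Apply Theorem \ref{thm:main} to each of the finitely many rankings.
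\end{proof}

Every load in $(0,K+\bar k)$ is compatible with the given strengths and Assumption \ref{a:roles}: take $\alpha_{m+1}$ small and $(\alpha_0,\dots,\alpha_m)$ proportional to $(\bar k,k_1,\dots,k_m)$.

Item (a) places no bound on $K/\bar k$. Any oscillating population meets its hypothesis once it is divided into more than $K/(\kappa\bar k)$ equal parts. The divided population also becomes an asset, since by \eqref{eq:cap} its entire restoration rate is added to the threshold $\bar\theta$ of \cite{pn}.

Theorem \ref{thm:main} does not exclude bounded fluctuations. A finer division does.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions \ref{a:cover} and \ref{a:gen} hold, and let $A<K+\bar k$. There is $c>0$, depending only on the payoffs of population $0$ and the communities, with the following property. If $k_j\le ck_0$ for every community, then every trajectory in $\mc O$ converges to a fixed point with $0<n<1$. For almost every initial state, the limit is a hyperbolic sink at which every community has $x_i\in\{0,1\}$.
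\end{theorem}

The proof, with an explicit $c$, is in Appendix \ref{app:conv}. Convergence to a hyperbolic sink persists under $C^1$-small changes of the vector field. So for almost every initial state, the resource in Theorem \ref{thm:conv} is still sustained if the communities have slightly different payoffs or are linked by weak migration. The allowed size of the perturbation depends on the initial state.

\section{The role of the responsible policy}\label{sec:role}

\subsection{Necessity of the covering condition}

Denote the odds of $p,q,p_0,\bar q$ by
\[
P:=\frac p{1-p},\qquad Q:=\frac q{1-q},\qquad P_0:=\frac{p_0}{1-p_0},\qquad Q_0:=\frac{\bar q}{1-\bar q}.
\]

\begin{proposition}\label{prop:need}
The following hold however weak the individual communities are.
\begin{enumerate}[label=(\alph*)]
\item Suppose that population $0$ is removed ($k_0=0$), or that $p_0\le p$, or that $q_0\ge q$. If $k_0<A<K$ and no subset of the populations $0,\dots,m$ has total strength $A$, then $\liminf n(t)=0$ from almost every initial state.
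\item Suppose that $p<p_0$ and $\bar q<q$, but that $p_0<q$ or $\bar q>p$. If $P_0Q_0\ne PQ$, then for some load in $(0,K+\bar k)$, a nonempty open set of initial states leads to an OTOC.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:need}. Items (a) and (b) together address all responsible policies that violate Assumption \ref{a:cover}, except for a set of measure zero.

Among covering policies with $q_0\ge0$, the tolerance $\eta$ increases with $\delta^0_{SP0}$ and decreases with $\delta^0_{RT0}$. Rewarding unilateral restraint thus enlarges the sustainable region, while rewarding mutual restraint shrinks it. This differs from the setting of \cite{pn}, where computations favor mutual incentives for raising the resource level against an irresponsible neighbor.

\subsection{An example}

Let $\delta_{PS1}=2$ and $\delta_{TR1}=1$ in all populations. Give the communities the policy $(\delta_{SP0},\delta_{RT0})=(1,2)$, and population $0$ the policy $(8,0)$. Then $(q_0,p,q,p_0)=(0,\frac13,\frac23,\frac45)$, so $\eta=\frac16$ and $\kappa=(4+\sqrt7)/3\approx2.215$. Let $\theta_0=\alpha_0=\frac12$, and let the oscillating population have total rates $\theta=\alpha=50$, which makes it $100$ times stronger.

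Suppose first that there is no irresponsible population. Undivided, the oscillating population has $\Phi_1\approx24.5$, and an OTOC occurs from an open set. Divided into two equal halves, it has $\Phi_1=\Phi_2=0$. The resource is then sustained from every interior state with $x_1\ne x_2$, with long-run average at least $\frac13$.

With $46$ equal communities that start at distinct states, the resource also withstands all but finitely many irresponsible consumption rates below $50.5$. With $45$ equal communities, this guarantee fails. Population $0$ alone has threshold $0.5$.

\section{Conclusion and Future Work}

We determined when a responsible population with a covering policy sustains a resource that it shares with identical oscillating communities. Below the total restoration capacity, the outcome is decided by the leverage of a single community. The oscillating tragedy can therefore be removed by division, together with an arbitrarily weak responsible population.

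These results are asymptotic. They do not bound the depth of transient depletion, and they leave out the borderline cases $\Phi_j=\eta$, $A=K+\bar k$, and the loads excluded by Assumption \ref{a:gen}. Our argument also relies on the ranking of the communities being preserved. Whether division works for communities with substantially different oscillating policies remains open.

\begin{thebibliography}{99}\small
\bibitem{ostrom} E. Ostrom, \emph{Governing the Commons}. Cambridge University Press, 1990.
\bibitem{weitz} J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, ``An oscillating tragedy of the commons in replicator dynamics with game-environment feedback,'' \emph{Proc. Natl. Acad. Sci.}, vol. 113, pp. E7518--E7525, 2016.
\bibitem{tilman} A. R. Tilman, J. B. Plotkin, and E. Ak\c{c}ay, ``Evolutionary games with environmental feedbacks,'' \emph{Nat. Commun.}, vol. 11, 915, 2020.
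\bibitem{control} K. Paarporn, C. Eksin, J. S. Weitz, and Y. Wardi, ``Optimal control policies for evolutionary dynamics with environmental feedback,'' arXiv:1803.06737, 2018.
\bibitem{gong22} L. Gong, W. Yao, J. Gao, and M. Cao, ``Limit cycles analysis and control of evolutionary game dynamics with environmental feedback,'' arXiv:2205.10734, 2022.
\bibitem{chen} Y.-D. Chen, J.-Y. Guan, and Z.-X. Wu, ``Fluctuating resource availability stabilizes coexistence beyond the oscillatory tragedy of the commons,'' arXiv:2611.06156, 2026.
\bibitem{lin} Y.-H. Lin and J. S. Weitz, ``Spatial interactions and oscillatory tragedies of the commons,'' \emph{Phys. Rev. Lett.}, vol. 122, 148102, 2019.
\bibitem{betz26} K. Betz, F. Fu, and N. Masuda, ``Evolutionary games on networks with negative edge-based environmental feedback,'' arXiv:2611.11029, 2026.
\bibitem{gong18} L. Gong, J. Gao, and M. Cao, ``Evolutionary game dynamics for two interacting populations under environmental feedback,'' arXiv:1806.03194, 2018.
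\bibitem{betz24} K. Betz, F. Fu, and N. Masuda, ``Evolutionary game dynamics with environmental feedback in a network with two communities,'' \emph{Bull. Math. Biol.}, vol. 86, 84, 2024.
\bibitem{pn} K. Paarporn and J. Nelson, ``Two competing populations with a common environmental resource,'' arXiv:2405.01437, 2024.
\bibitem{vp} Y. Vahmian and K. Paarporn, ``The tragedy of the commons in multi-population resource games,'' arXiv:2602.20603, 2026.
\bibitem{sorting} ``Who exits, who extracts, who gains: A distributional geometry for governing the commons,'' arXiv:2612.25348, 2026.
\bibitem{hs} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem{schreiber} S. J. Schreiber, ``Criteria for $C^r$ robust permanence,'' \emph{J. Differential Equations}, vol. 162, pp. 400--426, 2000.
\bibitem{km} M. Krupa and I. Melbourne, ``Asymptotic stability of heteroclinic cycles in systems with symmetry,'' \emph{Ergodic Theory Dynam. Systems}, vol. 15, pp. 121--147, 1995.
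\bibitem{shub} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{sw} H. L. Smith and P. Waltman, \emph{The Theory of the Chemostat}. Cambridge University Press, 1995.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

We write $y=(x_0,\dots,x_{m+1},n)$ for a state, $\varphi_t$ for the flow, and $\Omega$ for the $\omega$-limit set of the trajectory under study. A coordinate is \emph{mixed} if it lies in $(0,1)$. Every open face of the cube is invariant. For mixed coordinates, set
\[
w_i:=\int_{1/2}^{x_i}\frac{ds}{s(1-s)D_i(s)},\qquad z:=\logit n=\log\frac n{1-n}.
\]
These maps are increasing bijections onto $\mathbb R$, and \eqref{eq:sys} becomes
\begin{equation}\label{eq:w}
\dot w_i=\nu_i(x_i)-n,\qquad \dot z=\epsilon h.
\end{equation}

A \emph{reference} is a vector $\xi\in[0,1]^{m+2}$ with $\sum_ik_i\xi_i=A$. Given a reference and a number $\ell$, define
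\[
S_i(x):=\int_{\xi_i}^{x}\frac{(s-\xi_i)\,ds}{s(1-s)D_i(s)}\ge0,\qquad
V_\ell:=\sum_ik_iS_i(x_i)-\frac{\ell\log n+(1-\ell)\log(1-n)}{\epsilon}.
\]
For $\ell\in(0,1)$, $V_\ell$ is a continuous map from the cube to $[0,\infty]$. It is finite exactly when $n$ is mixed and each $x_i$ is mixed or equal to $\xi_i$. At such points $\dot S_i=(x_i-\xi_i)(\nu_i(x_i)-n)$, and the resource term has derivative $(n-\ell)h$. Since $h=\sum_ik_i(x_i-\xi_i)$, for every $\ell$ we obtain
\begin{equation}\label{eq:F}
\dot V_\ell=F_\ell(y):=\sum_ik_i(x_i-\xi_i)(\nu_i(x_i)-\ell).
\end{equation}

Invariant measures are always probability measures, and $\E$ denotes expectation. If an invariant measure is carried by an open face on which $f$ is smooth and $\dot f$ is bounded, then
\begin{equation}\label{eq:zero}
\E\dot f=0.
\end{equation}
Indeed, $(f\circ\varphi_T-f)/T$ is bounded and has mean $\E\dot f$. It tends to zero in probability, because $f\circ\varphi_T$ and $f$ have the same law. In particular, if $n$ is mixed on the face, then $\E h=0$. The means $\xi_i=\E x_i$ then form a reference for which $V_\ell$ is finite on that face.

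\subsection{Analysis of the sustained regime}\label{app:sustain}

For $1\le j\le m$, let $\mc R_j$ be the closed face on which $x_i=1$ for $1\le i<j$ and $x_i=0$ for $i>j$. Its free coordinates are $(x_0,x_j,n)$, and $\mc R_j^\circ$ is the subset where all three are mixed. The set $\mc X:=\{x_0\le\bar x\}\cap\bigcup_j\mc R_j$ is compact and forward invariant.

\begin{lemma}\label{lem:limit}
Every trajectory in $\mc O$ has $\Omega\subset\mc X$.
\end{lemma}

\begin{proof}
Since $\dot w_i\le\nu_i(x_i)$, every interior trajectory has $x_{m+1}\to0$ and $\limsup x_0\le\bar x$. For communities $i<j$, the gap $w_i-w_j$ is positive and has derivative $\nu(x_i)-\nu(x_j)>0$. Suppose both communities are mixed at some $y\in\Omega$. Then the gap has a finite positive limit, and it equals this limit along the whole orbit of $y$. But a positive gap increases strictly along that orbit, a contradiction. So at most one community is mixed at $y$, and the ranking gives the claim.
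\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, item 1]
The first sentence of the preceding proof gives $\limsup h\le\bar k+K-A<0$. Hence $z\to-\infty$.
\end{proof}

For the rest of this subsection, assume the hypotheses of item 2a. For each $0\le i\le m$ with $0<A-K_i<\bar k$, there is a fixed point $e_i$ with
\[
x_1=\dots=x_i=1,\quad x_{i+1}=\dots=x_{m+1}=0,\quad x_0=\frac{A-K_i}{k_0},\quad n=n_i:=\nu_0(x_0)\in(0,1).
\]
The levels $n_i$ increase with $i$. The Jacobian at $e_i$ is block triangular, and its $(x_0,n)$ block has negative trace and positive determinant. Each other population $l$ contributes the eigenvalue $g_l(0,n_i)$ if $x_l=0$, or $-g_l(1,n_i)$ if $x_l=1$. By Assumption \ref{a:gen}, $e_i$ is therefore of exactly one of three types: \emph{high} ($i\ge1$ and $n_i>q$), \emph{low} ($i<m$ and $n_i<p$), or a hyperbolic sink.

Set $B_j:=A-K_{j-1}$. Call community $j$ \emph{pivotal} if $0<B_j<k_j+\bar k$, every high $e_i$ has $i\ge j$, and every low $e_i$ has $i<j$.

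\begin{lemma}\label{lem:meas}
A pivotal community exists. Moreover, every invariant measure $\mu$ on $\mc X$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Almost every point has $x_0\in\{0,\bar x\}$, or is one of the $e_i$, or lies in some $\mc R_j^\circ$.
\item If $\mu(\mc R_j^\circ)>0$, then $j$ is pivotal.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_p:=\nu_0^{-1}(p)\in(0,\bar x)$, so that $n_i>p$ if and only if $K_i>A-k_0x_p$. Let $j\ge1$ be the least index with $K_j>A-k_0x_p$, or $j=m$ if there is none. High points then have $i\ge j$, and low points have $i<j$. Either $j=1$ or $K_{j-1}\le A-k_0x_p$, so $B_j>0$. Either $A-K_j<k_0x_p$ or $j=m$, so $B_j<k_j+\bar k$. Thus $j$ is pivotal.

For (i) and (ii), we may condition $\mu$ on one open face.

(i) If $x_0$ is not mixed, then $x_0\le\bar x$ gives $x_0\in\{0,\bar x\}$. If $n\in\{0,1\}$, then $x_0$ solves a scalar autonomous equation, so it is almost surely at a rest point. Again $x_0\in\{0,\bar x\}$. Apart from the sets $\mc R_j^\circ$, this leaves the faces on which only $x_0$ and $n$ are mixed. There, use the means as reference and $\ell=\nu_0(\xi_0)$. Equations \eqref{eq:F} and \eqref{eq:zero} give $\E[(x_0-\xi_0)(\nu_0(x_0)-\nu_0(\xi_0))]=0$. So $x_0$ is constant, $n=\nu_0(x_0)$, and $\mu$ is the point mass at some $e_i$.

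(ii) From $\E h=0$ we get $B_j=k_j\E x_j+k_0\E x_0\in(0,k_j+\bar k)$. Suppose a low $e_i$ has $i\ge j$. Then $0<A-K_j<\bar k$, so $e_j$ exists and $n_j\le n_i<p$. Take the frequencies at $e_j$ as reference, and $\ell=n_j$. On $\mc R_j^\circ$, $V_\ell$ is finite and $F_\ell<0$, which contradicts \eqref{eq:zero}. If a high $e_i$ has $i<j$, the same argument applies with $e_{j-1}$ and $\ell=n_{j-1}>q$.
\end{proof}

The next lemma is where the leverage condition enters.

\begin{lemma}\label{lem:ref}
Let $j$ be pivotal. There are a level $\ell_*\in(p,q)$ and a reference with $\xi_0\in(0,\bar x)$, $\xi_j\in(0,1)$, $\xi_i=1$ for $1\le i<j$, and $\xi_i=0$ for $i>j$, such that the following hold. Let $G_\ell$ be the sum of the terms $i=0$ and $i=j$ in $F_\ell$.
\begin{enumerate}[label=(\roman*)]
\item Let $x_0\in\{0,\bar x\}$. Then $G_{\ell_*}<0$. Also $G_\ell<0$ if $x_j=1$ and $\ell\in[\ell_*,q]$, or if $x_j=0$ and $\ell\in[p,\ell_*]$.
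\item If $e_i$ is high or low, then $F_\ell(e_i)<0$ for every $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k=k_j$, $B=B_j$ and $\xi_0=\zeta\bar x$. We first find $\xi_j\in[0,1]$, $\zeta\in(0,1)$ and $\ell\in[p,q]$ with $k\xi_j+\bar k\zeta=B$ and
\begin{equation}\label{eq:cert}
\Delta:=k\max\{\xi_j(\ell-p),(1-\xi_j)(q-\ell)\}-\bar k\min\{\zeta(p_0-\ell),(1-\zeta)(\ell-\bar q)\}<0.
\end{equation}
If $B<\bar k$, take $(\xi_j,\zeta,\ell)=(0,B/\bar k,q)$. If $B>k$, take $(1,(B-k)/\bar k,p)$. If $\bar k\le B\le k$, set
\[
\xi_j=\frac{q-\ell}{q-p},\qquad\zeta=\frac{\ell-\bar q}{p_0-\bar q},\qquad s=\frac k{q-p},\qquad s_0=\frac{\bar k}{p_0-\bar q}<s.
\]
The quantity $k\xi_j+\bar k\zeta$ exceeds $k$ at $\ell=p$ and is below $\bar k$ at $\ell=q$, so it equals $B$ at some $\ell\in(p,q)$. At that level,
\begin{gather*}
B-\bar k=s(q-\ell)-s_0(p_0-\ell),\qquad k-B=s(\ell-p)-s_0(\ell-\bar q),\\
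\Delta=s(q-\ell)(\ell-p)-s_0(p_0-\ell)(\ell-\bar q).
\end{gather*}
Expanding these expressions gives
\[
(s-s_0)\Delta=(B-\bar k)(k-B)-ss_0(p-\bar q)(p_0-q)=k\bar k(\Phi_j-\eta)<0.
\]
This proves \eqref{eq:cert} in all cases. Since the inequality is strict, we can move $\xi_j$ into $(0,1)$ and $\ell$ into $(p,q)$, adjusting $\zeta$ to keep $k\xi_j+\bar k\zeta=B$. Call the resulting level $\ell_*$.

(i) The term $i=0$ equals $-\bar k\zeta(p_0-\ell)$ at $x_0=0$, and $-\bar k(1-\zeta)(\ell-\bar q)$ at $x_0=\bar x$. The term $i=j$ is at most the first term of \eqref{eq:cert}. Hence $G_{\ell_*}<0$. If $x_j=1$, the term $i=j$ vanishes at $\ell=q$, so $G_q<0$ by Assumption \ref{a:cover}. Likewise $G_p<0$ if $x_j=0$. The claim follows because $G_\ell$ is affine in $\ell$.

(ii) Since $h=0$ at $e_i$, the value $F_\ell(e_i)$ does not depend on $\ell$. Take $\ell=n_i$. If $e_i$ is high, the value is $\sum_{l=j}^{i}k_l(1-\xi_l)(q-n_i)<0$. If $e_i$ is low, it is $\sum_{l=i+1}^{j}k_l\xi_l(n_i-p)<0$.
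\end{proof}

With a constant level $\ell$, the other communities can make $F_\ell$ large and positive. We remove their contribution by letting the level move with the gaps on either side of community $j$.

\begin{lemma}\label{lem:weights}
Fix a trajectory in $\mc O$, a community $j$ and $\ell_*\in(p,q)$. There are positive, nonincreasing $C^1$ functions $a(t),b(t)$ with $\int_0^\infty(a+b)\,dt=\infty$ such that $\ell(t):=a/(a+b)$ lies in $[p,q]$ and has these properties:
\begin{enumerate}[label=(\roman*)]
\item $\nu(x_i(t))\ge\ell(t)$ for $1\le i<j$, and $\nu(x_i(t))\le\ell(t)$ for $j<i\le m$.
\item At every limit point $(y,\ell)$ of $(y(t),\ell(t))$, $x_j>0$ implies $\ell\ge\ell_*$, and $x_j<1$ implies $\ell\le\ell_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $\nu$ as a function of the coordinate $w$. For $1\le i<m$, define
\[
I_i:=\int_{w_{i+1}}^{w_i}\frac{dw}{\nu},\qquad J_i:=\int_{w_{i+1}}^{w_i}\frac{dw}{1-\nu},\qquad \ell_i:=\frac{J_i}{I_i+J_i}.
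\]
By \eqref{eq:w},
\[
\dot I_i=n\Big(\frac1{\nu(x_{i+1})}-\frac1{\nu(x_i)}\Big),\qquad
\dot J_i=(1-n)\Big(\frac1{1-\nu(x_i)}-\frac1{1-\nu(x_{i+1})}\Big).
\]
Both derivatives are nonnegative and bounded. So $I_i$ and $J_i$ are positive, nondecreasing and $O(1+t)$. The number $\ell_i$ is the mean of $\nu$ over $[w_{i+1},w_i]$ with weight $1/(\nu(1-\nu))$. Hence $\nu(x_{i+1})\le\ell_i\le\nu(x_i)$. At the two ends, use the constants
\[
(I_0,J_0,\ell_0):=\Big(\frac1q,\frac1{1-q},q\Big),\qquad (I_m,J_m,\ell_m):=\Big(\frac1p,\frac1{1-p},p\Big).
\]
Choose $\vartheta\in(0,1)$ with $\logit\ell_*=\vartheta\logit q+(1-\vartheta)\logit p$, and set
\[
a:=I_{j-1}^{-\vartheta}I_j^{\vartheta-1},\qquad b:=J_{j-1}^{-\vartheta}J_j^{\vartheta-1}.
\]
These are nonincreasing and bounded below by a positive multiple of $1/(1+t)$. Moreover,
\[
\logit\ell(t)=\vartheta\logit\ell_{j-1}(t)+(1-\vartheta)\logit\ell_j(t).
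\]
Thus $\ell_j\le\ell\le\ell_{j-1}$, which gives (i).

For (ii), take times along which $(y(t),\ell(t))$ converges and $x_j$ has a positive limit. We claim that $\ell_{j-1}\to q$. This is immediate if $j=1$ or $x_j\to1$. Otherwise $w_j$ stays bounded, while $w_{j-1}\to\infty$ by Lemma \ref{lem:limit}. The weight in the mean $\ell_{j-1}$ lies between two positive constants, so the mean tends to $q$. Since $\ell_j\ge p$, the limit of $\ell(t)$ is at least $\ell_*$. Symmetrically, if the limit of $x_j$ is below $1$, then $\ell_j\to p$ and the limit of $\ell(t)$ is at most $\ell_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, item 2a]
Consider a trajectory in $\mc O$ that does not converge to a sink $e_i$. Then $\Omega$ misses the union $\mc B$ of the basins of these sinks, which is an open invariant set.

\smallskip\noindent\textbf{Step 1: $\Omega$ meets $\mc R_i^\circ$ for some pivotal $i$.}
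Take any pivotal $j$, with the reference and weights of Lemmas \ref{lem:ref} and \ref{lem:weights}. Define
\[
W(t):=(a+b)\sum_ik_iS_i(x_i)-\frac{a\log n+b\log(1-n)}\epsilon\ \ge0.
\]
The nonincreasing weights multiply nonnegative quantities, so \eqref{eq:F} gives $\dot W\le\omega F_{\ell(t)}$, where $\omega:=a+b$. Hence
\begin{equation}\label{eq:lower}
\int_0^T\omega(t)F_{\ell(t)}(y(t))\,dt\ge-W(0)\quad\text{for all }T.
\end{equation}
Let $\tilde\mu$ be a weak limit, along some $T\to\infty$, of the laws of $(y(t),\ell(t))$ when $t\in[0,T]$ has density proportional to $\omega$. Because $\int_0^\infty\omega=\infty$, $\tilde\mu$ is carried by the limit points of $(y(t),\ell(t))$, and \eqref{eq:lower} gives $\int F_\ell(y)\,d\tilde\mu\ge0$.

The $y$-marginal $\mu$ is invariant. Indeed, for continuous $f$ and $s>0$, the difference $f(y(t+s))-f(y(t))$ is the derivative of $\int_t^{t+s}f(y(t'))\,dt'$. Integration by parts and the monotonicity of $\omega$ give
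\[
\Big|\int_0^T\omega(t)\big[f(y(t+s))-f(y(t))\big]dt\Big|\le2s\,\omega(0)\max|f|,
\]
and this bound vanishes after normalization.

Suppose $\mu$ gives no mass to any $\mc R_i^\circ$. By Lemma \ref{lem:meas}(i), almost every $y$ is a high or low fixed point, or has $x_0\in\{0,\bar x\}$. In the first case $F_\ell<0$ by Lemma \ref{lem:ref}(ii). In the second, Lemma \ref{lem:weights}(i) and $\nu_{m+1}<0$ give $F_\ell\le G_\ell$, while Lemmas \ref{lem:weights}(ii) and \ref{lem:ref}(i) give $G_\ell<0$. This contradicts $\int F_\ell\,d\tilde\mu\ge0$. So $\mu(\mc R_i^\circ)>0$ for some $i$, and $i$ is pivotal by Lemma \ref{lem:meas}(ii).

\smallskip\noindent\textbf{Step 2: $\Omega$ is a compact subset of that open face.}
Rename this index $j$, apply Lemma \ref{lem:ref} to it, and write $V=V_{\ell_*}$ and $F=F_{\ell_*}$. The sets
\[
\mc Y:=(\mc R_j\cap\mc X)\setminus\mc B,\qquad\mc Z:=\mc Y\setminus\mc R_j^\circ
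\]
are compact and forward invariant. On $\mc R_j$ we have $F=G_{\ell_*}$. By Lemmas \ref{lem:meas}(i) and \ref{lem:ref}, every invariant measure on $\mc Z$ has $\E F<0$. Hence there is $\tau>0$ such that $\mc Z$ lies in the open subset of the cube
\[
\mc N:=\Big\{y:\int_0^\tau F(\varphi_ty)\,dt<-1\Big\}.
\]
Otherwise, empirical measures of longer and longer orbit segments in $\mc Z$ would have an invariant limit with $\E F\ge0$.

The set $\mc Y\setminus\mc N$ is a compact subset of $\mc R_j^\circ$, so $V<C$ on it for some constant $C$. Put $H:=\tau\max|F|$. The constants $C$ and $H$ depend on the trajectory only through $j$.

By Lemma \ref{lem:limit}, every point of $\Omega$ with $V<\infty$ lies in $\mc Y\cap\mc R_j^\circ$. By Step 1, there is such a point. Choose $C'\ge C$ larger than the value of $V$ there. The compact set $\{C'\le V\le C'+H\}\setminus\mc N$ misses $\Omega$, so the trajectory eventually avoids it. Start at a later time at which $V<C'$, and advance in steps of length $\tau$. A step that begins with $V<C'$ raises $V$ by at most $H$. A step that begins with $V\in[C',C'+H]$ lowers it. Thus $V$ stays bounded, and $\Omega\subset\mc Y\cap\mc R_j^\circ$.

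\smallskip\noindent\textbf{Step 3: Conclusions.}
By invariance, the maximum of $V$ on $\Omega$ is attained at a point $\varphi_\tau y$ with $y\in\Omega$. Then $y\notin\mc N$, so $V(y)<C$, and $V<C+H$ on $\Omega$. This bounds $n$ away from $0$ and $1$ on $\Omega$. There are finitely many pivotal indices and sinks, so one $\underline n$ serves all trajectories.

On $\mc R_j^\circ$, every community other than $j$ is fixed at $0$ or $1$, and at a sink all are. This gives the convergence claim. Finally, if $\Omega\subset\mc R_j^\circ$, then $w_j$ is bounded. By \eqref{eq:w}, the time averages of $n$ and of $\nu(x_j)\in[p,q]$ then have the same limit points. If $\bar k\le A\le K$, neither $e_0$ nor $e_m$ exists, so every sink has $n_i\in(p,q)$.
\end{proof}

\subsection{Analysis of the oscillating regime}\label{app:cycle}

The next lemma assumes only $p<p_0$ and $\bar q<q$ in place of Assumption \ref{a:cover}. Fix a community $j$, write $k=k_j$ and $B=A-K_{j-1}$, and suppose that $B$ and $B':=k+\bar k-B$ are positive. Put $(P_j,Q_j):=(P,Q)$. For $u=(u_0,u_j)$ and $i\in\{0,j\}$, define the linear functions
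\begin{equation}\label{eq:M}
t_-:=\frac{\bar ku_0+ku_j}{B'},\qquad v_i:=Q_i(t_--u_i),\qquad t_+:=\frac{\bar kv_0+kv_j}{B},\qquad (Mu)_i:=\frac{t_+-v_i}{P_i}.
\end{equation}
Here $t_-$ and $t_+$ will be the lengths of a depleted and an abundant phase, and $u_i$ and $v_i$ the delays before population $i$ switches in these phases. A direct calculation gives $\det M=QQ_0/(PP_0)$.

\begin{lemma}\label{lem:cycle}
Suppose $Mu^*=\lambda u^*$, where $\lambda>1$, $\lambda^2>\det M$, and $0<u_i^*<t_-(u^*)$ for $i=0,j$. Then a nonempty open set of initial states in $\mc O$ leads to an OTOC.
\end{lemma}

\begin{proof}
The definitions give $\bar k(t_--u_0)+k(t_--u_j)=Bt_-$ and $\bar k(t_+-v_0)+k(t_+-v_j)=B't_+$. Together with $Mu^*>0$, $Q_0<Q$ and $P<P_0$, they show that at $u=u^*$,
\begin{equation}\label{eq:cone}
0<u_i<t_-,\qquad v_i<t_+,\qquad t_+<Qt_-,\qquad Pt_-(Mu)<t_+ .
\end{equation}
The second eigenvalue of $M$ lies in $[0,\lambda)$. So there is a narrow closed cone $\mc C$ around $u^*$ whose nonzero vectors satisfy \eqref{eq:cone} and are mapped by $M$ into its interior. Let $|u|$ be the coordinate of $u$ along $u^*$ in an eigenbasis, so that $|Mu|=\lambda|u|$. Choose $\beta>0$ such that on $\mc C$,
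\begin{equation}\label{eq:beta}
(1-q)(Qt_--t_+)\ge\beta\lambda|u|,\qquad (1-p)(t_+-Pt_-(Mu))\ge\beta\lambda|u|.
\end{equation}
For large $L$, let $\Sigma$ be the set of states in $\mc O$ with $z=0$ and $x_{m+1}<1/L$ such that, for some $u\in\operatorname{int}\mc C$ with $|u|>L$,
\[
w_0=-p_0u_0,\quad w_j=-pu_j,\quad w_i>\beta|u|\ \ (1\le i<j),\quad w_i<-pt_--\beta|u|\ \ (j<i\le m).
\]
We follow an orbit from $\Sigma$ through one cycle. All error terms are uniform on $\Sigma$ as $L\to\infty$.

\emph{Depleted phase.} The speeds $|\dot w_i|$ are bounded, so $h=-B+o(1)$ for an initial time proportional to $|u|$. Thus $z$ reaches $-\sqrt{|u|}$ in time $o(|u|)$. While $z\le-\sqrt{|u|}$, we have $n=o(1)$. Up to time $t_-+\beta|u|/2$, the communities $i<j$ then have $x_i=1-o(1)$ and $\dot w_i=q+o(1)$. The communities $i>j$ have $x_i=o(1)$ and $\dot w_i=p+o(1)$.

The coordinate $w_j$ rises at rate $p+o(1)$ while it is very negative, crosses any fixed bounded interval in bounded time, and then rises at rate $q+o(1)$. Hence $x_j$ switches from $o(1)$ to $1-o(1)$ at time $u_j+o(|u|)$, and afterwards $w_j=q(t-u_j)+o(|u|)$.

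Since $\nu_0>0$ on $[0,\bar x)$, the frequency $x_0$ likewise crosses any compact subinterval of $(0,\bar x)$ in bounded time, and it cannot exceed $\bar x$. So it switches from $o(1)$ to $\bar x-o(1)$ at time $u_0+o(|u|)$, and afterwards $w_0=\bar q(t-u_0)+o(|u|)$. Therefore
\[
z(t)/\epsilon=\bar k(t-u_0)^++k(t-u_j)^+-Bt+o(|u|).
\]
The main term is convex, is negative on $(0,t_-)$, and vanishes at $t_-$ with slope $B'$. So $z$ returns to $-\sqrt{|u|}$ at time $t_-+o(|u|)$.

After this, $h$ stays above a positive constant for a time proportional to $|u|$. If $\bar q>0$, this holds because $w_0$ and $w_j$ are both positive and of order $|u|$, so $h=B'+o(1)$. If $\bar q=0$, then $v_0=0$, so $v_j<t_+$ gives $B<k$, and $h\ge k-B-o(1)$. In both cases $z$ reaches $\sqrt{|u|}$ in a further time $o(|u|)$.

\emph{Abundant phase.} Put $s=t-t_-$. While $z\ge\sqrt{|u|}$, we have $n=1-o(1)$. Each $w_i$ falls at rate $1-q_i+o(1)$ while it is large and positive, crosses bounded intervals in bounded time, and then falls at rate $1-p_i+o(1)$. Since $t_+<Qt_-$, the communities $i<j$ keep $x_i=1-o(1)$ beyond $s=t_+$. For $i=0,j$, the frequency $x_i$ drops to $o(1)$ at $s=v_i+o(|u|)$. Therefore
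\[
z/\epsilon=\bar k\min\{s,v_0\}+k\min\{s,v_j\}-Bs+o(|u|).
\]
The main term is concave, is positive on $(0,t_+)$, and vanishes at $t_+$. Near that time $h=-B+o(1)$, so $z$ returns to $0$ at $s=t_++o(|u|)$. At that moment,
\begin{align*}
w_i&=-p_i(Mu)_i+o(|u|)&&(i=0,j),\\
w_i&\ge\beta|u|+(1-q)(Qt_--t_+)-o(|u|)&&(1\le i<j),\\
w_i&\le-\beta|u|-(1-p)t_++o(|u|)&&(j<i\le m).
\end{align*}
Also, $x_{m+1}$ has decreased. By \eqref{eq:beta}, for large $L$ the orbit is back in $\Sigma$, with $u$ replaced by $Mu+o(|u|)$.

Iterating, $|u|$ grows geometrically. In each cycle $z$ takes negative and positive values of order $|u|$, so the orbit is an OTOC. Finally, $\Sigma$ is nonempty, open in $\{z=0\}$ and transverse to the flow. Its orbits therefore fill an open set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, item 2b]
Since $\Phi_j>0$, both $d_1:=B-\bar k$ and $d_2:=k-B$ are positive. We have $BB'=k\bar k+d_1d_2$ and
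\[
t_--u_0=\frac{ku_j-d_2u_0}{B'},\qquad t_--u_j=\frac{\bar ku_0+d_1u_j}{B'}.
\]
Substituting into \eqref{eq:M} gives the positive matrix
\[
M=\frac1{k\bar k+d_1d_2}\begin{bmatrix}1/P_0&0\\0&1/P\end{bmatrix}
\begin{bmatrix}k\bar kQ+d_1d_2Q_0&kd_1(Q-Q_0)\\ \bar kd_2(Q-Q_0)&k\bar kQ_0+d_1d_2Q\end{bmatrix}.
\]
Since $\Phi_j=d_1d_2/(k\bar k)$, its characteristic polynomial is a positive multiple of
\[
\pi(\lambda):=\Phi_j(P\lambda-Q)(P_0\lambda-Q_0)+(P_0\lambda-Q)(P\lambda-Q_0).
\]
The number $\eta$ is a cross-ratio, so it is unchanged when $p,q,p_0,\bar q$ are replaced by their odds. Hence
\[
\pi(1)=(\eta-\Phi_j)(Q-P)(P_0-Q_0)<0.
\]
Also $\pi(Q/P)>0$. So the Perron eigenvalue $\lambda$ lies in $(1,Q/P)$, while $\det M<1$ by Assumption \ref{a:cover}. Let $u^*>0$ be the Perron eigenvector. Then $u_j^*<t_-(u^*)$. The second row of $Mu^*=\lambda u^*$ and the inequality $\lambda P<Q$ give $d_2u_0^*<ku_j^*$, that is, $u_0^*<t_-(u^*)$. Lemma \ref{lem:cycle} now applies.
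\end{proof}

\subsection{Analysis of convergence}\label{app:conv}

We use a standard consequence of the center-stable manifold theorem \cite{shub}: if a fixed point has an eigenvalue with positive real part, the initial states that converge to it form a null set.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Choose $\sigma,\Lambda>0$ such that $\nu'$ and $-\nu_0'$ take values in $[\sigma,\Lambda]$. Set
\[
\gamma:=\frac{\min\{p_0-q,\,p-q_0\}}\Lambda,\qquad
\Gamma:=\frac1\gamma\Big(2+\frac{\max D}{\min D_0}\Big),\qquad
c:=\min\Big\{\bar x,\frac{\sigma^2}{20\Gamma^2\Lambda^2}\Big\}.
\]
Every community then has $k_j\le\bar k$, so $\Phi_j=0$. By Appendix \ref{app:sustain}, a trajectory either converges to a sink $e_i$ or has $\Omega\subset\mc R_j^\circ$ for some $j$. Consider the second case, and write $k=k_j$.

Take an invariant measure on $\Omega$, and use its means as reference. By \eqref{eq:zero},
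\[
\ell:=\E n=\E\nu(x_j)=\E\nu_0(x_0)\in[p,q].
\]
The bounds $p_0-\Lambda x\le\nu_0(x)\le q_0+\Lambda(1-x)$ then give $\xi_0\in[\gamma,1-\gamma]$.

Let $w_0^*$ be the value of $w_0$ at $x_0=\xi_0$. Let $\hat x$ be the community frequency whose $w$-coordinate is $w_j-w_0+w_0^*$. Put
\[
X=x_j-\xi_j,\quad X_0=x_0-\xi_0,\quad Y=\nu(x_j)-\ell,\quad Y_0=\nu_0(x_0)-\ell,\quad R=\hat x-x_j.
\]
We claim that $|R|\le\Gamma|X_0|$. If $|X_0|>\gamma/2$, this follows from $|R|\le1$. Otherwise $\logit'\le4/\gamma$ between $x_0$ and $\xi_0$, and
\[
|R|\le\frac{\max D}4\,|w_0-w_0^*|\le\frac{\max D}{\gamma\min D_0}|X_0|.
\]
The function $U:=V_\ell-2kS_j(\hat x)$ on $\mc R_j^\circ$ satisfies
\[
\dot U=kXY+k_0X_0Y_0-2k(X+R)(Y-Y_0)=-kXY+k_0X_0Y_0+2k(XY_0-RY+RY_0).
\]
Let $\|\cdot\|$ be the $L^2$ norm. Writing covariances in terms of two independent copies gives
\[
\E XY\ge\sigma\|X\|^2,\quad \E X_0Y_0\le-\sigma\|X_0\|^2,\quad \|Y\|\le\Lambda\|X\|,\quad \|Y_0\|\le\Lambda\|X_0\|.
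\]
Since $\Gamma\ge1$ and $\Lambda\ge\sigma$, the mean of the last term in $\dot U$ is at most
\[
4k\Gamma\Lambda\|X\|\|X_0\|+2k\Gamma\Lambda\|X_0\|^2\le\frac{k\sigma}2\|X\|^2+\frac{10k\Gamma^2\Lambda^2}\sigma\|X_0\|^2 .
\]
With $k\le ck_0$, this yields $0=\E\dot U\le-\frac\sigma2(k\|X\|^2+k_0\|X_0\|^2)$. So the measure is the point mass at a fixed point $e$, and $\ell=\nu(\xi_j)=\nu_0(\xi_0)$.

The same estimates now hold pointwise, so that on $\mc R_j^\circ$,
\[
\dot U\le-\tfrac\sigma2(kX^2+k_0X_0^2).
\]
Thus $U$ decreases strictly along every orbit in $\mc R_j^\circ$ other than $e$. On the compact invariant set $\Omega$, its maximum and minimum can therefore be attained only at $e$. Hence $\Omega=\{e\}$, and $e$ is the only fixed point in $\mc R_j^\circ$.

The determinant of the $3\times3$ Jacobian at $e$ within $\mc R_j$ is a positive multiple of $k_0\nu'(\xi_j)+k\nu_0'(\xi_0)\ge k_0\sigma-k\Lambda>0$. So there is a positive eigenvalue. There are at most $m$ such points $e$, and they attract only a null set.
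\end{proof}

\subsection{Analysis of non-covering policies}\label{app:need}

\begin{proof}[Proof of Proposition \ref{prop:need}]
\textbf{(a)} Consider a trajectory in $\mc O$ with $\liminf n>0$. We show that it converges to one of finitely many linearly unstable fixed points.

If $\Omega$ contains a point with $n=1$, it contains the corner $(0,\dots,0,1)$, because every $\nu_i<1$. This corner is a hyperbolic saddle whose unstable manifold is the edge $x=0$, and no interior trajectory converges to it. The Butler--McGehee lemma \cite{sw} says that a compact $\omega$-limit set properly containing a hyperbolic fixed point contains another point of its unstable manifold. The orbit of such a point tends to $n=0$, a contradiction. So $z$ is bounded on $\Omega$.

Next, $x_0$ is not mixed on $\Omega$. If $p_0\le p$, then $w_i-w_0$ increases strictly for every community $i$. As in Lemma \ref{lem:limit}, a point of $\Omega$ with $x_0$ mixed then has $x_1=\dots=x_m=1$. Along its orbit $h\ge K-A>0$, so $z$ is unbounded. If $q_0\ge q$, the symmetric argument gives $x_1=\dots=x_m=0$ and $h\le k_0-A<0$, with the same contradiction.

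A point of $\Omega$ with no mixed population has constant $h\ne0$, which is also impossible. So each point of $\Omega$ has exactly two mixed coordinates, $n$ and one $x_j$. Being connected, $\Omega$ lies in a single open face of this kind.

Use the means of an invariant measure on $\Omega$ as reference, with $\ell=\nu(\xi_j)$. By \eqref{eq:F}, $V_\ell$ increases strictly along every orbit in this face except the fixed point $(x_j,n)=(\xi_j,\ell)$. As in Appendix \ref{app:conv}, $\Omega$ is this point. Its planar Jacobian has positive trace because $\nu'>0$, so it attracts only a null set. There are finitely many faces and rankings, and ties form a null set.

\smallskip\noindent\textbf{(b)} Take $j=1$ and $k=k_1$, and put $d:=QQ_0/(PP_0)<Q/P$. Consider the convex set
\[
\mc D:=\big\{(\rho,r):P<\rho<P_0,\ \ Q_0<r<Q,\ \ r>\rho\max\{1,\sqrt d\}\big\}.
\]
For $(\rho,r)\in\mc D$ and $i=0,1$, define
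\[
f_i^-:=\frac{r(P_i-\rho)}{rP_i-\rho Q_i}\in(0,1),\qquad f_i^+:=\frac{Q_if_i^-}r .
\]
These satisfy
\[
1-f_i^-=\frac\rho{P_i}(1-f_i^+),\qquad f_i^--f_i^+=\frac{(r-Q_i)(P_i-\rho)}{rP_i-\rho Q_i}.
\]
The last quantity is positive for $i=0$ and negative for $i=1$. So $\Psi:=(f_0^--f_0^+)/(f_1^+-f_1^-)$ is positive and continuous on $\mc D$.

For $\rho$ slightly above $P$, we can let $r\uparrow Q$ within $\mc D$, and then $\Psi\to\infty$. If $P_0Q_0<PQ$, the hypotheses give $Q/P_0>\max\{1,\sqrt d\}$. For $r$ slightly below $Q$, we can then let $\rho\uparrow P_0$ within $\mc D$, and $\Psi\to0$. If $P_0Q_0>PQ$, they give $Q_0/P>\max\{1,\sqrt d\}$. For $\rho$ slightly above $P$, we can then let $r\downarrow Q_0$ within $\mc D$, and again $\Psi\to0$.

Hence $\Psi=k/\bar k$ at some point of $\mc D$. At this point, take the load
\[
A=B:=\bar kf_0^-+kf_1^-=\bar kf_0^++kf_1^+\in(0,k+\bar k),
\]
and set $u_i^*:=1-f_i^-$. Then \eqref{eq:M} gives $t_-=1$, $v_i=rf_i^+$, $t_+=r$ and $Mu^*=(r/\rho)u^*$. Lemma \ref{lem:cycle} applies with $\lambda=r/\rho$.
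\end{proof}

\end{document}
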